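# Convergence Rates for the MIMO $\mathcal H_2/\ell_1$ Problem without Zero Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Salapaka, Khammash and Dahleh obtained converging lower and upper bounds for the MIMO $\mathcal H_2/\ell_1$ problem by truncating at time $n$ and imposing an auxiliary bound $\alpha$ on the Youla parameter. We give rates for these bounds when the problem is strictly feasible. For data with finite first moments the gap is $O((1+\alpha)/n)$, and the order $1/n$ is attained. For rational data, a condition on the minors of the $\ell_1$ channel is necessary and sufficient for the lower bounds to converge geometrically for every choice of the remaining data. Letting $\alpha$ grow with $n$ recovers the original problem, even with zeros on the unit circle. For rational data this happens at a polynomial rate if the unit circle zeros of the $\ell_1$ channel satisfy a Diophantine condition. The condition holds for all data with algebraic coefficients, and it cannot be weakened.

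## 1 Introduction

A controller with good $\mathcal H_2$ performance may respond poorly to persistent disturbances. This leads to the problem of minimizing the $\mathcal H_2$ norm of one closed loop map subject to a bound on the $\ell_1$ norm of another. The problem is infinite dimensional, so a method for it is useful only to the extent that its finite approximations converge quickly.

The classical treatment of the $\ell_1$ norm uses zero interpolation and excludes zeros on the unit circle [3]. In [5] interpolation was avoided by controlling the norm of the Youla parameter $Q$. In [8] this idea was applied to the $\mathcal H_2/\ell_1$ problem by adding a constraint $\|Q\|_1\le\alpha$. Theorem 3 of [8] shows that finite dimensional lower bounds increase to the value of this auxiliary problem. It also shows that the closed loop maps converge along a subsequence, and along the whole sequence under a rank condition. In [7] the method was extended to several criteria and to structured controllers. The theorem of [8] gives no rate, and the auxiliary problem is identified there with the original one only when the $\ell_1$ channel has full rank on the unit circle.

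Some quantitative results are known for related problems. In [10] a priori truncation lengths were obtained for certain linear programs of $\ell_1$ control. In [1, Section 4.5] the error of finite impulse response (FIR) designs was bounded in terms of the decay rate of the optimal response. In [9] the scalar $\ell_1$ problem with unit circle zeros was studied, and it was shown that an optimal controller need not exist. We know of no earlier rate for the bounds of [8].

In this paper we strengthen the theorem of [8] in three ways, assuming strict feasibility.

1. We bound the gap explicitly for arbitrary $\ell_1$ data. With finite first moments it is $O((1+\alpha)/n)$. The order $1/n$ occurs even when no channel has a zero.
2. We characterize the rational $\ell_1$ channels for which the lower bounds converge geometrically for all rational choices of the other data. No decay of the optimal solution is assumed.
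3. We recover the value of the original problem by letting $\alpha$ grow, with no rank assumptions. For rational data we characterize the sets of unit circle zeros for which the rate is always polynomial.

Zeros enter only the analysis. The programs to be solved remain those of [8].

Section 2 contains notation and approximation lemmas. Section 3 defines the problems, Section 4 proves the three theorems, and Section 5 concludes.

## 2 Preliminaries

### 2.1 System preliminaries

We identify a sequence $x[0],x[1],\dots$ with its transform $x(\lambda)=\sum_t x[t]\lambda^t$, so that convolution is a product. The projection $P_n$ keeps times $0,\dots,n$. We write $|x|_1$ for the sum of the absolute values of all entries at all times, $\|x\|_2$ for the corresponding Euclidean norm, and $\langle\cdot,\cdot\rangle$ for the usual pairing. The $\ell_1$ norm $\|X\|_1$ of a matrix sequence is the largest value of $|\cdot|_1$ on a row.

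The closed loop maps achievable by stabilizing controllers are $H-UQV$ with $Q\in\ell_1^{n_u\times n_y}$, where $H,U,V$ are real matrix sequences in $\ell_1$ [3]. The data are *rational* if their transforms are. Their coefficients then decay geometrically, and they have a common denominator $\delta$ with $1/\delta\in\ell_1$.

Let $\mathbb T$ be the unit circle. For a real rational matrix $M$ without poles on $\mathbb T$, let $Z(M)$ be the set of points of $\mathbb T$ at which its rank is below the normal rank. This set is finite and *symmetric*, that is, closed under conjugation.

### 2.2 Mathematical preliminaries

Polynomials are real unless stated otherwise. The *size* of a polynomial vector $x$ is $2+\deg x+|x|_1$. We write $\mathrm{poly}(X)$ for a quantity at most $CX^K$. Constants depend only on the fixed data, never on $n$ or $\varepsilon$, and $0<\varepsilon<1$.

We often use Lagrange interpolation in the following form. On a fixed finite symmetric set $Z$, conjugate symmetric values of modulus at most $\varepsilon$ are taken by a polynomial of degree less than $|Z|$ and norm at most $C\varepsilon$.

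**Lemma 1** *A nonzero polynomial matrix $M$ has a polynomial factorization $M=M_0\Delta F$ such that $M_0$ has full column rank everywhere on $\mathbb T$, $\Delta=\mathrm{diag}(\Delta_j)$ has monic diagonal entries with all roots on $\mathbb T$, and $F$ has a polynomial right inverse $F^+$. The roots of $\det\Delta$ form $Z(M)$, and $MY=(M_0\Delta\ \ 0)$ for some unimodular $Y$. For all polynomial vectors $x$,*
$$|x|_1\le C|M_0x|_1,\qquad \|x\|_2\le C\|M_0x\|_2. \tag{1}$$

**Proof:** Take the Smith form of $M$ and discard its zero rows and columns. Keep the unit circle factors of the invariant polynomials in $\Delta$, and absorb the others into the left factor. Let $Y$ be the inverse of the full right unimodular factor. On $\mathbb T$, the left inverse $(M_0^*M_0)^{-1}M_0^*$ is rational without poles. Its Fourier coefficients are therefore summable, which gives (1). ∎

The next lemma is a quantitative two-norm version of the classical fact that points are sets of spectral synthesis for $\ell_1$ (see [4]).

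**Lemma 2** *Let $\binom{B}{A}=\binom{B_0}{A_0}\Delta F$ be a factorization as in Lemma 1, where $A$ may be absent. Then $Z(B_0)\subset Z(B)$. Suppose that a polynomial vector $r$ satisfies*
$$B_0(\zeta)r(\zeta)\in\operatorname{Range}B(\zeta)\quad\text{for all }\zeta\in Z(B). \tag{2}$$
*Then there is a polynomial vector $q$ of size $\mathrm{poly}(\mathrm{size}(r)/\varepsilon)$ with*
$$|Bq-B_0r|_1+\|Aq-A_0r\|_2\le\varepsilon .$$

**Proof:** Since $BF^+=B_0\Delta$, the matrices $B$ and $B_0$ have the same normal rank. Also $\operatorname{Range}B(\zeta)\subset\operatorname{Range}B_0(\zeta)$. Thus $Z(B_0)\subset Z(B)$, and the two ranges agree on $\mathbb T\setminus Z(B)$. So the inclusion in (2) holds on all of $\mathbb T$.

Let $W$ be the set of roots of $\det\Delta$. For $\zeta\in W$ we obtain $r(\zeta)\in\operatorname{Range}\Delta(\zeta)+\ker B_0(\zeta)$. A fixed linear splitting gives $v_\zeta\in\ker B_0(\zeta)$ with $r(\zeta)-v_\zeta\in\operatorname{Range}\Delta(\zeta)$ and $|v_\zeta|_1\le C|r|_1$.

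We now allow complex polynomials. Put $f_{\zeta,m}=m^{-1}\sum_{t<m}(\lambda/\zeta)^t$. Then $f_{\zeta,m}(\zeta)=|f_{\zeta,m}|_1=1$, $\|f_{\zeta,m}\|_2=m^{-1/2}$ and $|(\lambda^t-\zeta^t)f_{\zeta,m}|_1\le2t/m$. Hence
$$|x f_{\zeta,m}|_1\le 2(\deg x)|x|_1/m\quad\text{if }x(\zeta)=0. \tag{3}$$
Let $l_\zeta$ be the Lagrange basis for $W$, and set $r'=r-\sum_{\zeta\in W}l_\zeta f_{\zeta,m}v_\zeta$. Using (3) with $x=B_0v_\zeta$, we get
$$|B_0(r-r')|_1+\|A_0(r-r')\|_2\le C|r|_1m^{-1/2}.$$
Each entry $r'_j$ vanishes at the roots of $\Delta_j$. Define $r''_j=r'_j\prod_\zeta(1-f_{\zeta,m'})$, where the product runs over these roots with multiplicity. Then $\Delta_j$ divides $r''_j$. Expanding the product and using (3) gives $|r''-r'|_1\le C(\deg r')|r'|_1/m'$.

Choose first $m$ and then $m'$, both $\mathrm{poly}(\mathrm{size}(r)/\varepsilon)$, so that the total error is at most $\varepsilon$. Let $q$ be the coefficientwise real part of $F^+\Delta^{-1}r''$. Taking real parts does not increase the error. Exact division by $\lambda-\zeta$ with $\zeta\in\mathbb T$ multiplies $|\cdot|_1$ by at most the degree, so $q$ has the stated size. ∎

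Let $Z=\{\zeta_1,\dots,\zeta_l\}\subset\mathbb T$ and $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_l)$. For $k\in\mathbb Z^l$ and $v\in\mathbb T^l$, put $\chi_k(v)=\prod_i v_i^{k_i}$ and $|k|=\sum_i|k_i|$.

**Definition 1** *The set $Z$ is Diophantine if there is a $\kappa_0$ such that, for every $k$, either $\chi_k(\boldsymbol\zeta)=1$ or $|\chi_k(\boldsymbol\zeta)-1|\ge(2+|k|)^{-\kappa_0}$. The empty set is Diophantine.*

Baker's theorem [2, Theorem 3.1] states that a nonzero integer combination $\sum k_i\log\alpha_i$ of fixed logarithms of nonzero algebraic numbers has modulus at least $(2+|k|)^{-C}$. Including $\log(-1)$ among the logarithms shows that every finite set of algebraic points of $\mathbb T$ is Diophantine.

Call $\tau\in\mathbb Z$ an *$\varepsilon$-period* of $Z$ if $|\zeta^\tau-1|\le\varepsilon$ for all $\zeta\in Z$. The following lemma is proved by the standard Fourier argument for Kronecker's theorem.

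**Lemma 3** *If $Z$ is Diophantine, there is a $T=\mathrm{poly}(1/\varepsilon)$ such that any $T$ consecutive integers contain an $\varepsilon$-period.*

**Proof:** Write
$$f(\tau)=\prod_i\left|\frac{1+\zeta_i^\tau}{2}\right|^{2m}=\sum_{|k|\le lm}c_k\chi_k(\boldsymbol\zeta)^\tau .$$
By the binomial theorem, $c_k\ge0$, $\sum c_k=1$ and $c_0\ge(2m+1)^{-l}$. The mean of $f$ over $T$ consecutive integers is at least $c_0-2(2+lm)^{\kappa_0}/T$. This is at least $c_0/2$ for some $T=\mathrm{poly}(m)$. If $\tau$ is not an $\varepsilon$-period, then $f(\tau)\le e^{-m\varepsilon^2/4}$. This is less than $c_0/2$ when $m=\lceil C\varepsilon^{-3}\rceil$ with $C$ large. ∎

The last lemma shortens an arbitrarily long input. It preserves the values of the output on $Z$ and almost preserves the $\ell_1$ bound on each entry of the output.

**Lemma 4** *Fix a polynomial matrix $B_0$, a symmetric Diophantine set $Z\supset Z(B_0)$, and $c>0$. For every polynomial vector $x$ with $|B_0x|_1\le c$, there is a polynomial vector $x'$ of size $\mathrm{poly}(1/\varepsilon)$ such that*
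$$\|x'\|_2\le C\varepsilon,\qquad B_0x'=B_0x\ \text{ on }Z,\qquad |(B_0x')_j|_1\le|(B_0x)_j|_1+C\varepsilon\ \text{ for all }j .$$
*The constants do not depend on $x$.*

**Proof:** If $B_0=0$, take $x'=0$. Otherwise factor $B_0=B_1\Delta F$ by Lemma 1 and put $s=\Delta Fx$. By (1), $|s|_1\le C$.

Let $d\ge1$ bound the degree of $B_1$, and let $m=\lceil2d/\varepsilon\rceil$. By averaging, there are $d$ consecutive residue classes modulo $m$ on which $s$ has norm at most $C\varepsilon$. Delete these coefficients. What remains is a sum of blocks $s^{(k)}$ of length less than $m$ whose images $B_1s^{(k)}$ have disjoint supports. Hence
$$\sum_k|(B_1s^{(k)})_j|_1\le|(B_0x)_j|_1+C\varepsilon .$$
By Lemma 3 we can shift each block by an $\varepsilon$-period so that it starts in $[0,T)$. The sum of the shifted blocks differs from $s$ on $Z$ by at most $C\varepsilon$. Correcting this by interpolation gives $s'$ of size $\mathrm{poly}(1/\varepsilon)$ with
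$$s'=s\ \text{ on }Z,\qquad |(B_1s')_j|_1\le|(B_0x)_j|_1+C\varepsilon .$$
Since $B_1s'=B_0x$ on $Z$, Lemma 2 gives $x_1$ of size $\mathrm{poly}(1/\varepsilon)$ with $|B_0x_1-B_1s'|_1\le\varepsilon$.

Next let $K=1+\lceil\|x_1\|_2^2/\varepsilon^2\rceil$. By Lemma 3 there are $\varepsilon$-periods $0\le\tau_1<\dots<\tau_K\le\mathrm{poly}(1/\varepsilon)$ with gaps exceeding $\deg x_1$. Put $x_2=K^{-1}\sum_k\lambda^{\tau_k}x_1$. Then $\|x_2\|_2\le\varepsilon$ and $|(B_0x_2)_j|_1\le|(B_0x_1)_j|_1$.

On $Z$ the vector $B_0(x-x_2)$ is $O(\varepsilon)$. Let $x'$ be $x_2$ plus the interpolant of the values $B_0(\zeta)^\dagger B_0(\zeta)(x(\zeta)-x_2(\zeta))$, where $\dagger$ denotes the pseudoinverse. This interpolant has norm $O(\varepsilon)$, so $x'$ has all the required properties. ∎

## 3 Problem statement

Let $\Phi^{ii}(Q)=H^{ii}-U^iQV^i$ for $i=1,2$. We call $(U^1,V^1)$ the $\ell_1$ channel and assume that neither matrix is identically zero. Given $\gamma>0$, the original problem is
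$$\mu=\inf\{\|\Phi^{22}(Q)\|_2^2:\ Q\in\ell_1^{n_u\times n_y},\ \|\Phi^{11}(Q)\|_1\le\gamma\}.$$
Given also $\alpha>0$, the auxiliary problem and its bounds are
$$\nu=\inf\{\|\Phi^{22}(Q)\|_2^2:\ \|\Phi^{11}(Q)\|_1\le\gamma,\ \|Q\|_1\le\alpha\}, \tag{4}$$
$$\nu_n=\inf\{\|P_n\Phi^{22}(Q)\|_2^2:\ \|P_n\Phi^{11}(Q)\|_1\le\gamma,\ \|Q\|_1\le\alpha\}, \tag{5}$$
$$\nu^n=\inf\{\|\Phi^{22}(Q)\|_2^2:\ Q\text{ feasible for (4)},\ \deg Q\le n\}. \tag{6}$$
We write $\nu(\alpha)$, $\nu_n(\alpha)$ and $\nu^n(\alpha)$ when $\alpha$ varies. Clearly $\nu_n\le\nu\le\nu^n$, and $\nu(\alpha)\searrow\mu$ as $\alpha\to\infty$.

By [8, Theorem 3], if (4) is feasible then it has a minimizer $Q^0$ and $\nu_n\nearrow\nu$. For $n\ge1$, let $Q^n$ be any minimizer of (5) of degree at most $n$.

The original or auxiliary problem is *strictly feasible* if it has a feasible point with $\|\Phi^{11}\|_1<\gamma$. For (4), truncation and scaling then give a polynomial $Q^s$ and a $\sigma>0$ with
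$$\|Q^s\|_1<\alpha,\qquad\|\Phi^{11}(Q^s)\|_1\le\gamma-\sigma .$$
Put $J=\|\Phi^{22}(Q^s)\|_2$. If the original problem is strictly feasible, one $Q^s$ serves for all large $\alpha$. Convexity gives the following way to restore feasibility:
$$\|\Phi^{11}(Q)\|_1\le\gamma+\eta\ \Longrightarrow\ \Big\|\Phi^{11}\Big(\frac{\sigma Q+\eta Q^s}{\sigma+\eta}\Big)\Big\|_1\le\gamma\qquad(\eta\ge0). \tag{7}$$

Let $q$ be the vector of entries of $Q$. The entries of $\Phi^{11}$ form a vector $b-Bq$, and those of $\Phi^{22}$ form $\psi(q)=a-Aq$. Here $B=(V^1)^T\otimes U^1$ and $A=(V^2)^T\otimes U^2$. In particular $Z(B)=Z(U^1)\cup Z(V^1)$. We put $\psi^0=\psi(q^0)$.

## 4 Rates for the lower and upper bounds

### 4.1 A bound for all data

For $X\in\ell_1$ let $\omega_n(X)=\sum_t\min\{1,t/(n+1)\}\,|X[t]|_1$, which tends to zero. Put
$$\eta_n=\omega_n(a)+\omega_n(b)+n_u\alpha\,\big(\omega_n(A)+\omega_n(B)\big).$$
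The data have *finite first moments* if $\sum_t t|X[t]|_1<\infty$ for $X=H,U,V$. In that case $\eta_n\le C(1+\alpha)/n$. Rational data have this property.

**Theorem 1** *(a) If (4) is feasible, then*
$$\|P_n\Phi^{22}(Q^n)-\Phi^{22}(Q^0)\|_2^2\le\nu-\nu_n .$$

*(b) If (4) is strictly feasible and $n\ge\deg Q^s$, then*
$$\nu^n-\nu_n\le2J(1+J/\sigma)\,\eta_n .$$
*With finite first moments this is at most $C(1+\alpha)/n$, where $C$ is independent of $\alpha>\|Q^s\|_1$.*

*(c) Let $U^1=(1-\lambda,\ 1)^T$, $H^{11}=0$, $V^1=U^2=V^2=H^{22}=1$, $\gamma=1$ and $\alpha\ge1$. Then (4) is strictly feasible, and $\nu-\nu_n=1/(16n+4)$ for $n\ge1$.*

**Proof:** (a) The vector $x=P_n\psi(q^n)$ has least norm in a convex set containing $P_n\psi^0$. Hence $\langle x,\psi^0\rangle\ge\|x\|_2^2=\nu_n$. Expanding $\|x-\psi^0\|_2^2$ gives the claim.

(b) We use the Fejér weights $w[t]=\max\{0,1-t/(n+1)\}$, and write $w\cdot x$ for the product in the time domain. For $q=q^n$,
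$$b-B(w\cdot q)=w\cdot(b-Bq)+(b-w\cdot b)+\big(w\cdot(Bq)-B(w\cdot q)\big).$$
The first term is dominated entrywise in absolute value by $P_n(b-Bq)$. The second has norm $\omega_n(b)$. The third has coefficients
$$\sum_j(w[t]-w[t-j])\,B[j]\,q[t-j],$$
so its norm is at most $\omega_n(B)|q|_1\le n_u\alpha\,\omega_n(B)$. The same identity holds for $a$ and $A$. Therefore
$$\|\Phi^{11}(w\cdot Q^n)\|_1\le\gamma+\eta_n,\qquad\|\Phi^{22}(w\cdot Q^n)\|_2\le\sqrt{\nu_n}+\eta_n .$$
By (7), the polynomial $(\sigma\,w\cdot Q^n+\eta_nQ^s)/(\sigma+\eta_n)$ is feasible for (6). It gives $\sqrt{\nu^n}\le\sqrt{\nu_n}+(1+J/\sigma)\eta_n$. Since $\nu_n\le\nu^n\le J^2$, the claim follows.

(c) The point $Q=0$ is strictly feasible. For $Q$ feasible in (5), let $e=\min_{1\le t\le n}|Q[t]|$. The second row gives $e\le1$, and the first gives $2|Q[0]|\le1+e$. So the cost is at least
$$(1-e)^2/4+ne^2\ge n/(4n+1).$$
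Equality holds at the feasible point with $Q[1]=\dots=Q[n]=e=1/(4n+1)$ and $Q[0]=(1+e)/2$. Thus $\nu_n=n/(4n+1)$ and $\nu=1/4$. ∎

Part (a) gives convergence of the whole sequence without a rank condition. As in the proof in [8], the maps are truncated at time $n$. The proof of (b) turns a solution of the lower bound problem into a nearly optimal feasible design without a second optimization.

### 4.2 Geometric convergence

In Theorem 1(c) the matrix $U^1$ has no zeros, but its active row has one on $\mathbb T$. The usual assumption on zeros is therefore not enough for geometric convergence. The right condition is the following.

**(M)** *$Z(V^1)$ is empty, and every minor of $U^1$, of any order, is either identically zero or has no zero on $\mathbb T$.*

This condition is dense: for any rational pair, $(U^1(r\lambda),V^1(r\lambda))$ satisfies it for all but finitely many $r\in(0,1]$.

**Theorem 2** *Let $U^1$ and $V^1$ be rational.*

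*(a) Suppose that (M) holds, the remaining data are rational, and (4) is strictly feasible. Then there are $C$ and $\rho<1$, depending on the data, $\gamma$ and $\alpha$, such that*
$$\nu-\nu_n\le C\rho^n .$$
*If in addition $U^2$ has full normal column rank and $V^2$ has full normal row rank, then $\nu^n-\nu$ and $\|P_{\lfloor n/2\rfloor}Q^n-Q^0\|_1$ also tend to zero geometrically.*

*(b) Suppose that (M) fails, and let $\gamma,\alpha>0$, $U^2=I$ and $V^2=I$. Then there are rational $H^{11},H^{22}$ and constants $c,K>0$ such that (4) is strictly feasible and $\nu-\nu_n\ge cn^{-K}$ for all large $n$.*

**Proof:** List the rows of $\Phi^{11}$ and of $Q$ as vectors $\phi_i(q)=\phi_i(0)-L_iq$. The constraints of (4) are $|\phi_i(q)|_1\le\gamma_i$, where $\gamma_i$ is $\gamma$ or $\alpha$. For a set $S$ of rows, let $L_S$ be the stack of the $L_i$ with $i\in S$. If $S$ consists of the rows $I$ of $\Phi^{11}$ and the rows of $Q$ outside $I'$, then
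$$\operatorname{rank}L_S(\zeta)=(n_u-|I'|)\,n_y+\operatorname{rank}U^1_{I,I'}(\zeta)\,\operatorname{rank}V^1(\zeta).$$
Hence (M) holds if and only if $Z(L_S)$ is empty for every $S$.

*Part (a), step 1: removal of the constraints.* Problem (4) is convex, and $Q^s$ satisfies all its constraints strictly. By the Lagrange multiplier theorem [6, Section 8.3], there are $y_i\ge0$ with
$$\nu+\sum_i y_i\gamma_i=\inf_{q\in\ell_1}\Lambda(q),\qquad\Lambda(q)=\|\psi(q)\|_2^2+\sum_i y_i|\phi_i(q)|_1 .$$
Write the stack of the $y_i\phi_i(q)$ as $b_y-L_yq$. By (M), $Z(L_y)$ is empty. Put $h=\binom{b_y}{a}$, $M=\binom{L_y}{A}$ and $\mathcal N\binom fg=|f|_1+\|g\|_2^2$. Then $\Lambda(q)=\mathcal N(h-Mq)$, and
$$\mathcal N(P_n(h-Mq^n))\le\nu_n+\sum_i y_i\gamma_i .$$
So it suffices to prove, for large $n$, that
$$\inf\Lambda\le\mathcal N(P_n(h-Mq^n))+C\rho^n. \tag{8}$$
This is immediate if $M=0$. We will use the inequality $\mathcal N(x+x')\le2\mathcal N(x)+2\mathcal N(x')$.

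*Step 2: a change of variables.* Factor $\delta M=M_0\Delta F$ by Lemma 1, with $M_0=\binom{B_0}{A_0}$. Condition (2) is vacuous, so Lemma 2 gives
$$\inf\Lambda\le\mathcal N(h-M_0r)\quad\text{for every polynomial }r. \tag{9}$$
It also shows that $Z(B_0)$ is empty. By Lemma 1 there is a unimodular $Y$ with $B_0Y=(B_1\ \ 0)$, where $B_1$ has full column rank on $\mathbb T$ or is absent. Replace $M_0$ by $M_0Y$, which preserves (1) and (9). Let $u$ be the part of $r$ on which $B_1$ acts.

The polynomial $r^n=P_n(Y^{-1}\Delta Fq^n/\delta)$ satisfies $P_nM_0r^n=P_nMq^n$. Its entries are bounded by a constant $R$ independent of $n$. Let $r$ minimize $\mathcal N(P_n(h-M_0r))$ among polynomials of degree at most $n$ with entries bounded by $R$. Its cost is at most that of $r^n$.

For a set $I$ of times, let $r_I$ be the restriction of $r$ to $I$, and put $\mathcal E(I)=|u_I|_1+\|r_I\|_2^2$. From (1) and $\|B_1u_I\|_2^2\le CR\,|B_1u_I|_1$ we obtain
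$$C^{-1}\mathcal E(I)\le\mathcal N(M_0r_I)\le C\mathcal E(I). \tag{10}$$

*Step 3: decay in the middle of the horizon.* We use the hole-filling device of Widman [11]. Let $d\ge1$ bound the degree of $M_0$. Choose $\xi<1$ so that the part of $h$ at times $t\ge n/4$ has $\mathcal N\le C\xi^n$.

For an interval $I=[s,t]\subset[n/4,n-d]$, let $I^+=[s-d,t+d]$. Let $e$ be the restriction of $h-M_0(r-r_I)$ to $[s,t+d]$. The only coefficients of $r$ that enter $e$ lie in $I^+\setminus I$. So (10) gives
$$\mathcal N(e)\le C\big(\mathcal E(I^+)-\mathcal E(I)+\xi^n\big).$$
The polynomial $r-r_I$ is a competitor for $r$, and the two residuals agree outside $[s,t+d]\subset[0,n]$. Minimality gives $\mathcal N(e-M_0r_I)\le\mathcal N(e)$, and hence $\mathcal N(M_0r_I)\le4\mathcal N(e)$. By (10), $\mathcal E(I)\le C_1(\mathcal E(I^+)-\mathcal E(I)+\xi^n)$. Equivalently,
$$\mathcal E(I)\le\theta\,\big(\mathcal E(I^+)+\xi^n\big),\qquad\theta=\frac{C_1}{1+C_1}<1 .$$

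Start from $I_0=[m-d,m]$ with $m=\lfloor n/2\rfloor$, and iterate $\lfloor n/(5d)\rfloor$ times. Since $\mathcal E([0,n])\le Cn$, we get $\mathcal E(I_0)\le C\rho^n$ for some $\rho\in(\xi,1)$.

Up to time $m$, the residual $h-M_0P_mr$ equals $h-M_0r$. After time $m$ it equals $h-M_0r_{I_0}$. Thus
$$\mathcal N(h-M_0P_mr)\le\mathcal N(P_n(h-M_0r))+C\rho^n .$$
Together with (9), this proves (8).

*Step 4: the upper bounds and the parameters.* Under the rank assumption, $A$ has a rational left inverse $A^L$. Theorem 1(a) gives $\|\psi^0-P_n\psi^0\|_2^2\le C\rho^n$. So $q^0=A^L(a-\psi^0)$ extends meromorphically to a disc of radius greater than one. It is bounded on the open unit disc, so it has no poles on the closed unit disc. Its coefficients therefore decay geometrically. Applying (7) to $P_nQ^0$ proves the claim for $\nu^n-\nu$.

Finally let $z=q^n-q^0$. Then $|z|_1\le C$, and $\|P_nAz\|_2\le C\rho^{n/2}$ by Theorem 1(a). Choose $\varrho\in(\sqrt\rho,1)$ so that $A^L$ has no pole on $|\lambda|=\varrho$. On this circle $Az$, and hence $z$, is $O(\varrho^n)$. Cauchy's estimate gives $|z[t]|_1\le C\varrho^{n-t}$. Summing over $t\le n/2$ and adding the tail of $q^0$ completes (a).

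*Part (b).* We construct a direction that lowers the truncated cost but is unavailable in $\ell_1$. Choose $S$ and $\zeta\in Z(L_S)$, and discard from $S$ all rows with $L_i=0$. Factor $\delta L_S=M_0\Delta F$, and choose $j$ with $\Delta_j(\zeta)=0$. With $e_j$ the $j$th unit vector, put $g=M_0e_j$. Then $g(\zeta)\notin\operatorname{Range}L_S(\zeta)$.

Choose $N>\deg g$ with $\zeta^N\ne-1$, and define the power series
$$x=(1+\lambda^N)\,\delta F^+e_j/\Delta_j,\qquad g'=L_Sx=(1+\lambda^N)g .$$
The roots of $\Delta_j$ lie on $\mathbb T$, so $|x[t]|_1\le C(1+t)^{k-1}$ for some $k\ge1$.

Take a complex row vector $w$, with entries of modulus at most one, such that $wL_S(\zeta)=0$ and $\beta:=wg'(\zeta)>0$. The sequence $p_\infty[t]=\operatorname{Re}(\zeta^tw)^T$ satisfies
$$\langle p_\infty,L_Sz\rangle=0\quad(z\in\ell_1),\qquad\langle p_\infty,g'\rangle=\beta .$$

Choose a real constant vector $v$ such that $f_i=\delta L_iv\ne0$ for all $i\in S$. For $i\in S$, let $g_i$ be the corresponding block of $g$, and put
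$$\phi_i^0=c_i\big((1-\lambda^N)g_i+\lambda^{2N}f_i\big),$$
where $c_i>0$ is chosen so that $|\phi_i^0|_1=\gamma_i$. Put $\phi_i^0=0$ for $i\notin S$. The rows belonging to $Q$ define a polynomial $q^0$. There is then a unique rational $H^{11}$ for which $\phi_i(q^0)=\phi_i^0$ for all $i$. The three pieces of $\phi_i^0$ have disjoint supports, so $q^0+\varepsilon\lambda^{2N}\delta v$ is strictly feasible for small $\varepsilon$.

Let $p$ equal the sign of $\phi_S^0$ at its nonzero entries, and $p_\infty$ elsewhere. Since $p-p_\infty$ has finite support, there is a polynomial $h$ with $\langle h,z\rangle=\langle p-p_\infty,L_Sz\rangle$ for every sequence $z$. Define $H^{22}$ by $a=q^0-h$, so that the cost at $q^0+z$ is $\|h+z\|_2^2$.

If $q^0+z$ is feasible for (4), then
$$\langle p,\phi_S^0-L_Sz\rangle\le\sum_{i\in S}\gamma_i=\langle p,\phi_S^0\rangle .$$
Thus $\langle h,z\rangle\ge0$, and $\nu=\|h\|_2^2$. On the other hand $\langle p,g'\rangle=|g|_1-|g|_1=0$, so $\langle h,x\rangle=-\beta$.

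Now take $z=\varepsilon P_nx$ with $\varepsilon=cn^{1-2k}$, where $c$ is small and $n$ is large. For $i\in S$ we have $P_n\phi_i(q^0+z)=\phi_i^0-\varepsilon g_i'$, whose norm is
$$(c_i-\varepsilon)|g_i|_1+(c_i+\varepsilon)|g_i|_1+c_i|f_i|_1=\gamma_i .$$
The other rows have norm at most $C\varepsilon n^k\le Cc$. So $q^0+z$, which has degree at most $n$, is feasible for (5). Hence
$$\nu_n\le\nu-2\varepsilon\beta+C\varepsilon^2n^{2k-1}\le\nu-c\beta n^{1-2k}.\qquad∎$$

### 4.3 Removal of the auxiliary bound

We now turn to the original problem. No rank condition is imposed, and $\mu$ need not be attained.

**Theorem 3** *(a) Suppose that the original problem is strictly feasible and the data have finite first moments. If $\alpha_n\to\infty$ and $\alpha_n/n\to0$, then $\nu_n(\alpha_n)\to\mu$ and $\nu^n(\alpha_n)\to\mu$. There is a strictly feasible problem with FIR data for which $\limsup_n\nu_n(cn)<\mu$ for every $c>0$.*

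*(b) Suppose that the original problem is strictly feasible, the data are rational, and $Z(U^1)\cup Z(V^1)$ is Diophantine. The last condition holds whenever $U^1$ and $V^1$ have algebraic coefficients. Then there are $C,\kappa>0$ such that, for large $\alpha$,*
$$0\le\nu(\alpha)-\mu\le C\alpha^{-\kappa}.$$
*Consequently, for large $n$,*
$$\nu_n(\sqrt n)-Cn^{-\kappa/2}\le\mu\le\nu^n(\sqrt n)\le\nu_n(\sqrt n)+Cn^{-1/2}.$$

*(c) Let $Z\subset\mathbb T$ be finite, symmetric and not Diophantine. Then there is a strictly feasible problem with scalar FIR data and $Z(U^1)\cup Z(V^1)=Z$ such that*
$$\limsup_{\alpha\to\infty}\alpha^\kappa(\nu(\alpha)-\mu)=\infty\quad\text{for every }\kappa>0 .$$

**Proof:** (a) The first statement follows from Theorem 1(b) and $\nu(\alpha_n)\to\mu$.

For the second, take $U^1=U^2=1-\lambda$, $H^{11}=0$ and $V^1=V^2=H^{22}=\gamma=1$. For feasible $Q$, the coefficients of $(1-\lambda)Q$ sum to zero and have absolute sum at most one. So $Q[0]\le1/2$ and $\mu\ge1/4$.

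Put $e=\min\{c,1\}/2$ and $m=\lfloor\sqrt n\rfloor$. Let $Q$ decrease linearly from $(1+e)/2$ at time $0$ to $e$ at time $m$, stay at $e$ until time $n$, and vanish afterwards. For large $n$ it is feasible in (5) with $\alpha=cn$. Its cost is $(1+1/m)(1-e)^2/4$, whose limit is less than $1/4$.

(b) Factor $\delta\binom BA=M_0\Delta F$ with $M_0=\binom{B_0}{A_0}$, and let $d\ge1$ bound the degree of $M_0$. Polynomial multiples of $\delta$ are dense in $\ell_1$. So there is a polynomial $q$ such that $r=\Delta Fq$ satisfies
$$|(b-B_0r)_i|_1\le\gamma+\varepsilon,\qquad\|a-A_0r\|_2\le\sqrt\mu+\varepsilon .$$
Here the subscript $i$ selects the entries of row $i$ of $\Phi^{11}$. We have no bound on the size of $q$, but (1) gives $\|r\|_2\le C$.

Let $K=\lceil\varepsilon^{-2}\rceil$, and consider the disjoint windows $(N,N+d]$ with $N=K+jd$ and $0\le j<K$. On one of them the restriction $r_2$ of $r$ satisfies $|r_2|_1\le C\varepsilon$. Write $r=r_1+r_2+r_3$ with $r_1=P_Nr$. Then $M_0r_1$ is supported in $[0,N+d]$, and $M_0r_3$ is supported after $N+d$. The tails of $a$ and $b$ after $N$ are $O(\varepsilon)$. Therefore
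$$|(b-B_0r_1)_i|_1+|(B_0r_3)_i|_1\le\gamma+C\varepsilon,\qquad\|a-A_0r_1\|_2\le\sqrt\mu+C\varepsilon. \tag{11}$$

Apply Lemma 4 to $x=r_3$ with $Z=Z(B)\supset Z(B_0)$, and put $r'=r_1+r_2+x'$. Since $|r_1|_1\le C\sqrt{N+1}$, the size of $r'$ is $\mathrm{poly}(1/\varepsilon)$. By (11) and Lemma 4,
$$|(b-B_0r')_i|_1\le\gamma+C\varepsilon,\qquad\|a-A_0r'\|_2\le\sqrt\mu+C\varepsilon .$$
On $Z$ we have $B_0r'=B_0r=\delta Bq$, so (2) holds for $r'$. Lemma 2 gives $q'$ of size $\mathrm{poly}(1/\varepsilon)$ such that the parameter $\delta q'$ has $\|\Phi^{11}\|_1\le\gamma+C\varepsilon$ and $\|\Phi^{22}\|_2\le\sqrt\mu+C\varepsilon$.

By (7) we obtain a feasible parameter of norm $\mathrm{poly}(1/\varepsilon)$ and cost at most $\mu+C\varepsilon$. This proves the bound on $\nu(\alpha)-\mu$. The final inequalities follow from Theorem 1(b). If the coefficients are algebraic then so are the zeros, and Baker's theorem applies.

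(c) Choose integer vectors $k^{(j)}$ with
$$0<|\chi_{k^{(j)}}(\boldsymbol\zeta)-1|<(2+|k^{(j)}|)^{-j},\qquad j\ge1 .$$
Let $\mathcal G$ be the compact group obtained as the closure of the coordinatewise powers $\boldsymbol\zeta^t$, $t\ge0$. Each $\chi_{k^{(j)}}^2$ is a nontrivial character of $\mathcal G$, so $(\operatorname{Im}\chi_{k^{(j)}})^2$ has Haar mean $1/2$. By the reverse Fatou lemma, there is a $v\in\mathcal G$ with $|\operatorname{Im}\chi_{k^{(j)}}(v)|\ge1/2$ for infinitely many $j$. We keep only these $j$.

Let $D=\prod_i(\lambda-\zeta_i)$. The values $v_i$ are conjugate symmetric, so there is a real polynomial $b$ with $b(\zeta_i)=v_i$. Put
$$p[t]=\frac1l\sum_i\operatorname{Re}(\bar v_i\zeta_i^t).$$
Let $h[t]=\operatorname{sign}D[t]-p[t]$ on the support of $D$, and $h[t]=0$ elsewhere. Take
$$U^1=U^2=D,\quad V^1=V^2=1,\quad H^{11}=b,\quad H^{22}=b-D-h,\quad\gamma=1+|D|_1 .$$
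In terms of $R=b-DQ$, the constraint is $|R|_1\le\gamma$ and the cost is $\|h+D-R\|_2^2$. We have $\langle p,R\rangle=1$, $\langle p,D\rangle=0$ and $\langle h,D\rangle=|D|_1$.

We first bound $\mu$. There are infinitely many $t$ with $\boldsymbol\zeta^t$ within $\varepsilon$ of $v$. Average $\lceil\varepsilon^{-2}\rceil$ of the corresponding monomials $\lambda^t$, and correct by interpolation. This gives a polynomial $e$ with $e(\zeta_i)=v_i$, $|e|_1\le1+C\varepsilon$ and $\|e\|_2\le C\varepsilon$. For small $\varepsilon$, the choice $R=e$ is strictly feasible and $R=e+(1-C\varepsilon)D$ is feasible. Hence $\mu\le\|h\|_2^2$.

Now fix $k=k^{(j)}$ with $j$ large, and put
$$T=\left\lfloor\frac1{4|\chi_k(\boldsymbol\zeta)-1|}\right\rfloor,\qquad\beta=\frac1{32\,l\,|k|^2}.$$
For $0\le t\le T$ we have $|\operatorname{Im}\chi_k(\pm\boldsymbol\zeta^t)|\le1/4$. Thus $\max_i|v_i\mp\zeta_i^t|\ge1/(4|k|)$, and
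$$1\mp p[t]=\frac1{2l}\sum_i|v_i\mp\zeta_i^t|^2\ge\beta .$$

Let $R$ be feasible with degree at most $T$. Let $X$ be its $\ell_1$ norm on the support of $D$, and let $y=\|D-R\|_2$. Then $\langle h+p,R\rangle\le X+(1-\beta)(\gamma-X)$. Consequently
$$\langle h,D-R\rangle\ge\beta(\gamma-X)\ge\beta\big(1-y\sqrt{l+1}\big).$$
The cost of $R$ is therefore at least
$$\|h\|_2^2+2\beta-2\beta y\sqrt{l+1}+y^2\ \ge\ \|h\|_2^2+2\beta-(l+1)\beta^2\ \ge\ \mu+\beta .$$
So $\nu^{T-l}(\alpha)\ge\mu+\beta$. For large $\alpha$, Theorem 1(b) now gives $\nu(\alpha)\ge\mu+\beta-C\alpha/T$.

Choose $\alpha_j=\beta T/(2C)$. Then, for some $c>0$,
$$\alpha_j\ge c(2+|k^{(j)}|)^{j-2},\qquad\nu(\alpha_j)-\mu\ge\beta/2\ge c(2+|k^{(j)}|)^{-2}.$$
Letting $j\to\infty$ proves the claim. ∎

## 5 Conclusions

For strictly feasible problems with finite first moments, the bounds of [8] converge at the rate $1/n$, and this order is sharp. For rational data, condition (M) identifies exactly the $\ell_1$ channels whose lower bounds always converge geometrically. The same programs approximate the original problem when $\alpha\to\infty$ with $\alpha=o(n)$. For rational data, the Diophantine sets are exactly the sets of unit circle zeros for which the error caused by $\alpha$ is always polynomially small.

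The constant in Theorem 1 is explicit. We have not determined the best ratio $\rho$ in Theorem 2 or the best exponent $\kappa$ in Theorem 3. We also do not know whether the rank assumption on $U^2$ and $V^2$ is needed for geometric convergence of the upper bounds.

## References

[1] J. Anderson, J. C. Doyle, S. Low, and N. Matni. System level synthesis. *Annual Reviews in Control*, 47, 2019. arXiv:1904.01634.

[2] A. Baker. *Transcendental Number Theory.* Cambridge University Press, 1975.

[3] M. A. Dahleh and I. J. Diaz-Bobillo. *Control of Uncertain Systems: A Linear Programming Approach.* Prentice Hall, 1995.

[4] Y. Katznelson. *An Introduction to Harmonic Analysis.* Third edition, Cambridge University Press, 2004.

[5] M. Khammash. A new approach to the solution of the $\ell_1$ control problem: the scaled-$Q$ method. *IEEE Trans. Automat. Control*, 45(2):180–187, 2000.

[6] D. G. Luenberger. *Optimization by Vector Space Methods.* John Wiley and Sons, 1969.

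[7] X. Qi, M. V. Salapaka, P. G. Voulgaris, and M. Khammash. Structured optimal and robust control with multiple criteria: a convex solution. *IEEE Trans. Automat. Control*, 49(10):1623–1640, 2004.

[8] M. V. Salapaka, M. Khammash, and M. Dahleh. Solution of MIMO $\mathcal H_2/\ell_1$ problem without zero interpolation. In *Proceedings of the 36th IEEE Conference on Decision and Control*, pp. 1546–1551, 1997. Journal version: *SIAM J. Control Optim.*, 37(6):1865–1873, 1999. Theorem numbers refer to the conference version.

[9] M. Vidyasagar. Further results on the optimal rejection of persistent bounded disturbances. *IEEE Trans. Automat. Control*, 36(6):642–652, 1991.

[10] R. Wenczel, A. Eberhard, and R. Hill. Convergence of truncates in $\ell^1$ optimal feedback control. In *Optimization: Structure and Applications*, Springer, 2009. doi:10.1007/978-0-387-98096-6_4.

[11] K.-O. Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Math.*, 5:299–308, 1971.
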